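\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,lmodern}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
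\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The classification error of never-stopped\\ infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classification, boosting is often continued long after the training error has reached zero. We determine the large-sample error of this procedure for infinitesimal gradient boosting with the logistic or exponential loss, softmax trees and penalized Newton leaf values. The dimension $p\geq 2$ and the depth $d\geq p$ are fixed. The conditional class probability is any measurable function bounded away from $0$ and $1$. As time and then the sample size tend to infinity, the normalized score at a test point becomes Gaussian. Its mean and variance solve two scalar equations that involve only the class probability at that point. This gives an exact formula for the limiting misclassification rate. Never-stopped boosting is inconsistent at every noise level, but under label noise $\eps\to0$ its excess error is only $\eps^{9/4+o(1)}$, whereas that of the nearest neighbor rule is equivalent to $\eps$.
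\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, overfitting, maximum margin, Gaussian universality.

\noindent\textbf{MSC 2020 subject classifications:} primary 62H30; secondary 62G20, 60B20, 60F05.

\tableofcontents

\section{Introduction}

The test error of a boosted classifier often remains low after the training sample has been fitted perfectly. This observation motivated the margin theory of \citet{SFBL98} and was raised as a puzzle by \citet{FHT00}. \citet{B04} proved that a population version of AdaBoost reaches the Bayes risk. With a finite sample, consistency is known under early stopping \citep{J04,ZY05,BT07}, and one-dimensional examples show that boosting forever can be suboptimal \citep{J02}. On the other hand, \citet{MW08} and \citet{WOBM17} report experiments in several dimensions in which stopping brings little benefit. The underlying question is quantitative: what is the error of boosted trees that are never stopped, when the sample is large?

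Infinitesimal gradient boosting \citep{DD24a} is a model in which this question can be answered. It replaces the sequence of trees by a differential equation in a function space. \citet{DD24b} proved that the solution converges to a population flow on bounded time intervals as the sample size $n$ grows, and \citet{DD26} described the fluctuations. In the population flow the test loss decreases for all time. \citet{DD24b} point out that, because of overfitting, the limits $n\to\infty$ and $t\to\infty$ do not commute.

The purpose of this paper is to compute the limit in the other order, for the two classification losses that they consider. We use the ridge-penalized leaf values of XGBoost \citep{CG16}, with an arbitrary positive penalty. We prove that the misclassification rate converges to
\[
 R^*+\E\big[\,|2\eta(X)-1|\,D(\eta(X))\big],
\]
where $R^*$ is the Bayes risk, $\eta$ is the conditional class probability and $D$ is an explicit positive function. The function $D$ is the same for both losses, all covariate densities and all the parameters of the algorithm allowed by our assumptions. It satisfies $D(\eps)=\eps^{9/4+o(1)}$. Thus boosting does overfit, but the relative cost of overfitting vanishes with the label noise. To our knowledge, this is the first exact limit for the error of never-stopped tree boosting with a classification loss in a fixed dimension larger than one.

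Exact formulas are available when the dimension grows in proportion to the sample size. They go back to \citet{G88} and \citet{DOS99} in statistical physics. Rigorous versions are due to \citet{MRSY19,MRSS23} for maximum margin classifiers and to \citet{LS22} for boosting; see also \citet{SLL26} and \citet{T26}. Our two scalar equations are of the same type. Those works rely on Gaussian or high-dimensional random features. In fixed dimension, \citet{MSA22} use a Gaussian ansatz to predict a bounded, or tempered, cost of overfitting for kernel least squares, and \citet{BS24} prove upper bounds. Here each observation consists of only $p$ coordinates and a label, and the estimator is nonlinear in the labels, so Gaussian behavior needs a different explanation. It comes from the leaves: boxes of a given volume occur in about $(\log n)^{p-1}$ different shapes, and as a result no single observation has much influence at a test point.

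The proof constructs an almost optimal primal--dual pair for the margin problem by an iteration. The use of an iteration for this purpose goes back to \citet{Bo14}, and its form is that of orthogonal approximate message passing \citep{MP17,CO19}. Universality theorems for such iterations \citep{DLS23,WZF24} assume random sign symmetries and polynomially small matrix entries. Our matrices have no such symmetry, and we only use that their entries tend to zero in an averaged sense. A second difficulty comes from the large eigenvalues of the kernel, which we handle with a quadrature rule whose weights have the signs of the labels.

The paper is organized as follows. Section~\ref{sec:main} presents the model, the assumptions and the results. Section~\ref{sec:prelim} collects estimates on the kernel of the trees and on its Gram matrix. The main results are proved in Section~\ref{sec:proofs}, and the preliminary results in Appendix~\ref{sec:app}.

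\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Binary classification.} Let $(X_i,Y_i)_{i\geq1}$ be independent copies of a pair $(X,Y)$ with values in $[0,1]^p\times\{-1,1\}$. We write $\P_X$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A score $F:[0,1]^p\to\RR$ predicts $1$ where it is positive and $-1$ elsewhere. Its misclassification rate and the Bayes risk are
\[
 R(F)=\int\big(\eta\1_{\{F\leq0\}}+(1-\eta)\1_{\{F>0\}}\big)\,\rmd\P_X,\qquad R^*=\int\min(\eta,1-\eta)\,\rmd\P_X .
\]
The training loss is $\sum_{i\leq n}\Psi(Y_iF(X_i))$, where either $\Psi(u)=\log(1+e^{-u})$ (logistic loss, or cross-entropy) or $\Psi(u)=e^{-u}$ (exponential loss).

\medskip\noindent\textbf{Softmax gradient trees.} The residuals of $F$ are encoded by the signed measure
\[
 \mu_F=-\sum_{i=1}^nY_i\Psi'(Y_iF(X_i))\,\delta_{X_i}.
\]
Following \citet{DD24a,DD24b}, a tree of depth $d$ is grown by recursive splitting. At each node, $K$ candidate splits are drawn independently, each with a uniform coordinate and a uniform threshold along the corresponding side of the cell. A candidate with children $A_0,A_1$ has the score
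\[
 \sum_{A\in\{A_0,A_1\}}\frac{\mu_F(A)^2}{n\,\#\{i\leq n:X_i\in A\}},\qquad 0/0=0,
\]
and one candidate is selected with probability proportional to $\exp(\beta\times\text{score})$. On a leaf $A$, the tree takes the value
\begin{equation}\label{eq:leaf}
 \frac{\mu_F(A)}{\gamma+\sum_{i\leq n}\Psi''(Y_iF(X_i))\1_A(X_i)} .
\end{equation}
This is a Newton step with ridge penalty $\gamma$, as in \citet{CG16}. Dombry and Duchamps take $\gamma=0$.

\medskip\noindent\textbf{Infinitesimal gradient boosting.} Let $\mathcal T_n(F)$ be the mean of this random tree given the sample. The boosting process is the solution of
\begin{equation}\label{eq:ode}
 \frac{\rmd}{\rmd t}\hat F^n_t=\mathcal T_n(\hat F^n_t),\qquad t\geq0,
\end{equation}
started from a constant function, which may depend on the sample.

\medskip\noindent\textbf{The connection kernel.} Let $Q_0$ be the law of a completely random tree ($\beta=0$) and $\nu$ the intensity measure of its $2^d$ leaves. The probability that two points share a leaf is
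\[
 k(x,x')=\int\1_A(x)\1_A(x')\,\nu(\rmd A).
\]
This is a positive semidefinite kernel \citep{Sc16,DDD25}. We denote its reproducing kernel Hilbert space by $\HH$.

\subsection{Assumptions}

The following two assumptions are in force throughout. The first concerns the algorithm.

\begin{assumption}\label{ass:algo}
The parameters $d\geq p\geq2$, $K\geq1$, $\beta\in[0,\infty)$ and $\gamma>0$ are fixed.
\end{assumption}

The condition $d\geq p$ allows a leaf to involve all the covariates. It is the condition under which the critical points of the population flow are Bayes predictors in \citet{DD24b}. The second assumption concerns the data.

\begin{assumption}\label{ass:data}
The law $\P_X$ has a density $f$ on $[0,1]^p$ that is bounded away from $0$ and $\infty$. The function $\eta$ is bounded away from $0$ and $1$.
\end{assumption}

No continuity of $f$ or $\eta$ is required, and the Bayes decision region may be any Borel set.

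\subsection{Convergence to the Gaussian limit}

We first let time go to infinity for a fixed sample.

\begin{proposition}\label{prop:margin}
Almost surely, the solution of \eqref{eq:ode} exists for all $t\geq0$, and $\hat F^n_t/\log t$ converges uniformly on $[0,1]^p$, as $t\to\infty$, to
\begin{equation}\label{eq:svm}
 \hat G_n=\argmin\big\{\norm{G}_{\HH}:\ Y_iG(X_i)\geq1\text{ for all }i\leq n\big\}.
\end{equation}
\end{proposition}

This is an instance of the known link between losses with exponential tails and margin maximization \citep{RZH04,SHNGS18}. For least squares, a related reduction of randomized boosting to a kernel method is due to \citet{UBP23}. Our main task is to find the limit of $\hat G_n$.

Let $Z$ be a standard normal variable independent of $(X,Y)$, with distribution function $\Phi$. Set
\[
 I(a)=\E[(a+Z)_+]=a\Phi(a)+\Phi'(a),\qquad H(a)=a-\frac{\Phi(a)}{I(a)} .
\]

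\begin{lemma}\label{lem:fixed}
For each $\eta\in(0,1)$, the system
\begin{equation}\label{eq:system}
 \eta\, I(a_+)=(1-\eta)\,I(a_-),\qquad H(a_+)+H(a_-)=0
\end{equation}
has a unique solution. It depends continuously on $\eta$ and satisfies $a_++a_->0$.
\end{lemma}

\begin{definition}\label{def:limit}
With $(a_+,a_-)$ the solution of \eqref{eq:system}, let
\[
 m=\frac{a_--a_+}{a_-+a_+},\qquad \sigma=\frac2{a_-+a_+},\qquad D(\eta)=\Phi\Big(-\frac{|a_--a_+|}2\Big).
\]
We write $m(x)$ and $\sigma(x)$ for the values at $\eta=\eta(x)$.
\end{definition}

In terms of $G=m(X)+\sigma(X)Z$, the system \eqref{eq:system} reads
\begin{equation}\label{eq:moments}
\begin{aligned}
 \E\big[Y(1-YG)_+\mid X\big]&=0,\\
 \E\big[(1-YG)_+^2\mid X\big]&=2\sigma(X)^2\,\mathbb P(YG<1\mid X).
\end{aligned}
\end{equation}
The first equation balances the margin violations of the two classes. The second determines the variance that these violations create at other points.

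\begin{theorem}\label{thm:gauss}
Let $\omega:[0,1]^p\times\RR\to\RR$ be bounded, measurable and uniformly Lipschitz in its second variable. As $n\to\infty$,
\[
 \int\omega\big(x,\hat G_n(x)\big)\,\P_X(\rmd x)\longrightarrow\E\big[\omega\big(X,m(X)+\sigma(X)Z\big)\big]\quad\text{in probability.}
\]
\end{theorem}

The mean $m$ has the sign of $2\eta-1$, so $D(\eta)$ is the limiting probability of disagreeing with the Bayes rule. This yields the error of never-stopped boosting.

\begin{theorem}\label{thm:risk}
Let $R_\infty=R^*+\E\big[\,|2\eta(X)-1|\,D(\eta(X))\big]$. As $n\to\infty$,
\[
 \limsup_{t\to\infty}\big|R(\hat F^n_t)-R_\infty\big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\subsection{Properties of the limiting error}

\begin{proposition}\label{prop:D}~
\begin{enumerate}[(i)]
\item We have $R_\infty>R^*$, unless $\eta(X)=1/2$ almost surely.
\item There is a constant $C>0$ such that, as $\eps\to0$,
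\[
 D(\eps)=D(1-\eps)\sim C\,\eps^{9/4}\big(\log(1/\eps)\big)^{23/8}.
\]
\end{enumerate}
\end{proposition}

\begin{example}
Suppose that the label is a measurable function of $X$, flipped with probability $\eps\in(0,1/2)$. Then $R^*=\eps$ and
\[
 R_\infty=\eps+(1-2\eps)D(\eps)=\eps+\eps^{9/4+o(1)} .
\]
The nearest neighbor rule also fits the sample perfectly, and its limiting error is $\eps+(1-2\eps)\eps$ \citep{CH67}. As $\eps\to0$, the ratio to the Bayes risk tends to $1$ for boosting and to $2$ for the nearest neighbor rule. The advantage appears at low noise only. Numerically, $D(0.1)\approx0.098$, $D(0.01)\approx0.0047$ and $D(0.001)\approx0.00011$.
\end{example}

\begin{remark}
The limit does not depend on $\gamma$ or $\beta$, but the endpoints $\gamma=0$ and $\beta=\infty$ are not covered. For $\gamma>0$ and $\beta<\infty$, the second derivatives in \eqref{eq:leaf} and the split scores become negligible as the loss tends to zero, so the late trees are almost completely random. At the endpoints the corresponding rule is invariant under a rescaling of the loss, and the proof of Proposition~\ref{prop:margin} does not apply. These cases and the case $d<p$ remain open. Our proof gives no rate of convergence in $n$, and we expect it to be slow.
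\end{remark}

\section{Preliminaries}\label{sec:prelim}

The results of Sections~\ref{sec:kernel} and~\ref{sec:gram} are proved in Appendix~\ref{sec:app}. The letters $c,C$ denote positive constants that do not depend on the sample size. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ and $\norm\cdot_\HS$ for the operator and Hilbert--Schmidt norms, and $\preceq$ for the semidefinite order on matrices and kernels.

\subsection{Estimates for the connection kernel}\label{sec:kernel}

For a kernel $q$ and a finitely supported signed measure $\mu$, let $q[\mu]=\iint q\,\rmd\mu\,\rmd\mu$. Thus $k[\mu]=\int\mu(A)^2\nu(\rmd A)$ is the squared norm of $\mu$ as a linear form on $\HH$.

For $\ell\in\ZZ^p$, put $[\ell]=\prod_j\max(1,|\ell_j|)$. With $\ZZ_*=\ZZ\setminus\{0\}$, the hyperbolic cross is $\Gamma_R=\{\ell\in\ZZ_*^p:[\ell]\leq R\}$. The classical divisor asymptotics and a dyadic summation give, for $R\to\infty$ and $R\geq1$ respectively,
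\begin{equation}\label{eq:cross}
 \#\Gamma_R\sim\frac{2^p}{(p-1)!}R\log^{p-1}R,\qquad\sum_{\ell\in\ZZ^p}\frac1{\max(R,[\ell])^2}\leq C\frac{\log^{p-1}(2R)}R .
\end{equation}
An \emph{inner cube} is a set $B=[\delta,1-\delta]^p$ with $\delta\in(0,1/2)$ dyadic. Let $(e_\ell)_{\ell\in\mathbb N^p}$ be the orthonormal cosine basis of $L^2(B)$, extended by zero outside $B$. These functions are uniformly bounded. For $\mu$ supported in $B$, set
\[
 \norm\mu_{(R)}^2=\sum_{\ell\in\mathbb N^p}\frac{\mu(e_\ell)^2}{\max(R,[\ell])^2}.
\]

\begin{lemma}\label{lem:kernel}~
\begin{enumerate}[(i)]
\item The space $\HH$ contains the polynomials, and $k[\mu]\geq c\sum_{\ell\in\ZZ_*^p}|\hat\mu(\ell)|^2/[\ell]^2$, where the $\hat\mu(\ell)$ are the Fourier coefficients of $\mu$.
\item If $\mu=\sum_ic_i\delta_{x_i}$, then $k[\mu]\geq c\sum_ic_i^2\max(d_{i1},d_{i2})$. Here $d_{ij}$ is the distance from the $j$th coordinate of $x_i$ to the set formed by $0$, $1$ and the $j$th coordinates of the other points.
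\item If $\mu$ is supported in an inner cube $B$, then $k[\mu]\leq C_B\norm\mu_{(1)}^2$.
\end{enumerate}
\end{lemma}

By (ii), the Gram matrices of the sample are almost surely invertible, and $\hat G_n$ is well defined. The next lemma cancels the low frequencies of a measure by adding masses that have the signs of the labels. It adapts multilevel Monte Carlo approximation, see \citet{K19}, to this sign constraint.

\begin{lemma}\label{lem:quad}
Let $\mu$ be a deterministic measure supported in an inner cube $B$, let $R$ be a power of two, and let $n'\geq C_BR\log^{p-1}(2R)$. There are weights $c_i\geq0$, depending on $(X_i,Y_i)_{i\leq n'}$, such that
\[
 \E\,k\Big[\mu+\sum_{i\leq n'}c_iY_i\delta_{X_i}\Big]\leq C_B\norm\mu_{(R)}^2 .
\]
\end{lemma}

\subsection{Spectral properties of the Gram matrix}\label{sec:gram}

For $N$ sample points, define
\[
 L_N=(\log N)^{p-1},\qquad T_N=\frac{N^2}{L_N^2},\qquad M=\frac{T_N}N\big(k(X_i,X_j)\big)_{i,j\leq N}.
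\]
The minimal norm interpolant $G$ of a vector $v\in\RR^N$ satisfies
\begin{equation}\label{eq:interp}
 \norm G_\HH^2/T_N=v^\top M^{-1}v/N .
\end{equation}

\begin{proposition}\label{prop:edge}
For $0<\theta<4/3$ and large $N$, we have $\E\tr M^{-\theta}\leq C_\theta N$.
\end{proposition}

We call $(X_i)_{i\geq1}$ the design. A \emph{design matrix} is a matrix that depends on the design only. For a function $g$ on $[0,1]^p$, we write $\diag(g)$ for the diagonal matrix with entries $g(X_i)$.

\begin{definition}
Let $A$ be a sequence of random $N\times N$ matrices whose operator norms are bounded by a deterministic constant. It is \emph{negligible} if $\sum_{i,j}\E A_{ij}^2=o(N)$, and \emph{flat} if $\sum_{i,j}\E A_{ij}^4=o(N)$. We write $A\approx A'$ if $A-A'$ is negligible.
\end{definition}

Negligible matrices are flat, and they remain negligible when multiplied by bounded matrices. In a typical row of a flat matrix all the entries are small, although the row may have norm one.

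A \emph{symbol} is a bounded measurable function $\varphi(x,\lambda)$ on $[0,1]^p\times(0,\infty)$. Given a positive function $b$, its local mean is
\[
 \overline\varphi(x)=\int_0^4\varphi\Big(x,\frac{b(x)}u\Big)\frac1{2\pi}\sqrt{\frac{4-u}u}\,\rmd u .
\]
The density here is that of the Marchenko--Pastur law. We only use its Stieltjes transform: for $s>0$, the local mean $g$ of $1/(\lambda+s)$ is the positive solution of
\begin{equation}\label{eq:stieltjes}
 sg+\sqrt{bg}=1 .
\end{equation}

\begin{proposition}\label{prop:symbol}
There is a measurable function $b:[0,1]^p\to[c,\infty)$, and for each symbol $\varphi$ a sequence of symmetric design matrices $\Op(\varphi)$ of norm at most $\sup|\varphi|$, with the following properties.
\begin{enumerate}[(i)]
\item Up to negligible matrices, $\Op$ is linear and multiplicative.
\item If $g$ depends on $x$ only, then $\Op(g)\approx\diag(g)$. If $\varphi$ depends on $\lambda$ only and is continuous on $[0,\infty]$, then $\Op(\varphi)\approx\varphi(M)$. If moreover $\varphi(0)=0$ and $B$ is an inner cube, then $\Op(\1_B\varphi)\approx\varphi(M_B)$, where $M_B=\diag(\1_B)M\diag(\1_B)$.
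\item The matrix $\Op(\varphi)-\diag(\overline\varphi)$ is flat. In particular $N^{-1}\E\tr\Op(\varphi)\to\E\overline\varphi(X)$.
\end{enumerate}
\end{proposition}

\subsection{Functions of a Gaussian vector}

We use the following known facts about smooth Lipschitz functions $V,V'$ of a standard Gaussian vector $\xi$ of any dimension.
\begin{enumerate}[(G1)]
\item For $q\geq2$, $\E|V-\E V|^q\leq C_q\E|\nabla V|^q$. For any $1$-Lipschitz $V$, smooth or not, $\mathbb P(|V-\E V|>u)\leq2e^{-u^2/2}$.
\item With $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$ and $\xi'$ an independent copy of $\xi$,
\[
 \Cov(V,V')=\int_0^1\E\big[\nabla V(\xi_t)\cdot\nabla V'(\xi)\big]\,\rmd t .
\]
\item \citep[Theorem~2.2]{C09} If $V$ is $C^2$, its total variation distance to the normal law with the same mean and variance is at most
\[
 2\sqrt5\,\big(\E|\nabla V|^4\big)^{1/4}\big(\E\norm{\nabla^2V}^4\big)^{1/4}\big/\Var V .
\]
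\end{enumerate}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:margin}}

The sample is fixed here, and constants may depend on it. The operator $\mathcal T_n$ is a smooth function of the $n$ values $F(X_i)$, so \eqref{eq:ode} has a unique maximal solution $F_t$. Let $\mathcal L_t$ be its training loss, $\mu_t=\mu_{F_t}$, and $w_t$ the total variation of $\mu_t$. For both losses $\Psi''\leq-\Psi'\leq\Psi$. Hence $w_t\leq\mathcal L_t$, every split score lies in $[0,\mathcal L_t^2]$, and the denominator in \eqref{eq:leaf} lies in $[\gamma,\gamma+\mathcal L_t]$.

At each of the $2^d-1$ nodes, the selection probabilities are within a factor $e^{\pm\beta\mathcal L_t^2}$ of $1/K$. We can therefore write
\[
 \dot F_t=\frac1\gamma\int\mu_t(A)\,\theta_t(A)\,\1_A\,\nu(\rmd A),\qquad|\log\theta_t|\leq2^d\beta\mathcal L_t^2+\mathcal L_t/\gamma .
\]
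It follows that
\begin{equation}\label{eq:dyn}
 -\dot{\mathcal L}_t=\frac1\gamma\int\mu_t(A)^2\theta_t(A)\,\nu(\rmd A),\qquad\norm{\dot F_t}_\HH\leq\frac{\sup\theta_t}\gamma\sqrt{k[\mu_t]} .
\end{equation}
Since $w_t\leq\mu_t(\hat G_n)$ and $0\leq k\leq1$, we also have $w_t/\norm{\hat G_n}_\HH\leq\sqrt{k[\mu_t]}\leq w_t$. So the loss decreases, the speed is bounded and the solution is global. On a sublevel set of the loss, $w_t\geq c\mathcal L_t$. Hence $c\mathcal L_t^2\leq-\dot{\mathcal L}_t\leq C\mathcal L_t^2$, and $\mathcal L_t$ is of order $1/t$. Consequently $\theta_t\to1$ uniformly, $w_t/\mathcal L_t\to1$, and the smallest margin $\rho_t=\min_iY_iF_t(X_i)$ is $\log t+O(1)$. By \eqref{eq:dyn},
\[
 \frac{\rmd}{\rmd t}\log\frac1{\mathcal L_t}\geq(1-o(1))\frac{k[\mu_t]}{\gamma w_t}\geq(1-o(1))\frac{\norm{\dot F_t}_\HH}{\norm{\hat G_n}_\HH} .
\]
Integration gives $\limsup\norm{F_t/\rho_t}_\HH\leq\norm{\hat G_n}_\HH$. For large $t$, the function $F_t/\rho_t$ is feasible in \eqref{eq:svm}. By convexity of the constraints, every feasible $G$ satisfies
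\begin{equation}\label{eq:proj}
 \norm{G-\hat G_n}_\HH^2\leq\norm G_\HH^2-\norm{\hat G_n}_\HH^2 .
\end{equation}
Thus $F_t/\log t\to\hat G_n$ in $\HH$, hence uniformly.\qed

\subsection{Proofs of Lemma~\ref{lem:fixed} and Proposition~\ref{prop:D}}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
The function $I(a)=\int_{-\infty}^a\Phi$ is log-concave, so $\Phi/I$ is nonincreasing and $H$ is an increasing bijection of $\RR$. The second equation in \eqref{eq:system} therefore makes $a_-$ a decreasing bijective function of $a_+$. Along this curve, $I(a_+)/I(a_-)$ increases continuously from $0$ to $\infty$. This proves existence, uniqueness and continuity. Since $H(a)<a$, we have $a_++a_->0$.
\end{proof}

To check \eqref{eq:moments}, note that $a_\pm=(1\mp m)/\sigma$ and $\E[(a+Z)_+^2]-2\Phi(a)=I(a)H(a)$.

\begin{proof}[Proof of Proposition~\ref{prop:D}]
Point (i) holds because $D>0$. The symmetry of $D$ is clear. Let $\eta=1-\eps\to1$. Then $u=-a_+$ and $a_-$ tend to $+\infty$. The expansion of the Mills ratio gives
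\[
 \Phi(-u)=\Phi'(u)\big(u^{-1}-u^{-3}+O(u^{-5})\big),\qquad I(-u)=\Phi'(u)\big(u^{-2}-3u^{-4}+O(u^{-6})\big).
\]
Hence $H(-u)=-2u-2/u+O(u^{-3})$, while $H(a)=a-1/a+O(a^{-3})$ as $a\to+\infty$. The two equations become
\[
 a_-=2u+\frac5{2u}+O(u^{-3}),\qquad\Phi'(u)\sim2u^3\eps .
\]
Therefore $u^2\sim2\log(1/\eps)$ and
\[
 D(\eps)=\Phi\Big(-\frac{3u}2-\frac5{4u}+O(u^{-3})\Big)\sim\frac Cu\,e^{-9u^2/8}\sim C'u^{23/4}\eps^{9/4}.\qedhere
\]
\end{proof}

\subsection{A Gaussian iteration}\label{sec:iteration}

We work with $N$ points, about half of which are left unlabelled and will serve as test points. Let $\zeta_i,\zeta_i'$, $i\leq N$, be independent standard normal variables, independent of the design. Put $y_i=y(X_i,\zeta_i)$, where
\[
 y(x,\zeta)=\1_{\{\Phi(\zeta)>1-\eta(x)/2\}}-\1_{\{\Phi(\zeta)<(1-\eta(x))/2\}} .
\]
The event $y_i=0$ has probability $1/2$ and is independent of $X_i$. Given $y_i\neq0$, the pair $(X_i,y_i)$ has the law of $(X,Y)$. We write $\E_*$ and $\Cov_*$ for expectation and covariance given the design. Gradients of random variables are taken with respect to $(\zeta,\zeta')\in\RR^{2N}$.

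For a function $\omega(x,\zeta,z)$, let $\av\omega(x)$ be its mean when $\zeta\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,\sigma(x)^2)$ are independent. We often omit $x$. Define
\[
 r=y\big(1-y(m+z)\big)_+,\qquad\alpha=\av{\1_{\{r\neq0\}}}.
\]
Thus $r$ is the correction that brings the score $m+z$ to margin one. By Assumption~\ref{ass:data}, we have $c\leq\sigma\leq C$, $|m|\leq C$ and $c\leq\alpha\leq1/2$. Equations~\eqref{eq:moments} say that $\av r=0$ and $\av{r^2}=2\alpha\sigma^2$. Since $\partial_zr=-\1_{\{r\neq0\}}$, Gaussian integration by parts gives $\av{zr}=-\alpha\sigma^2$. When $r\neq0$ we have $m+z+r=y$, so $|r|=(m+z+r)r$. Therefore
\begin{equation}\label{eq:scalar}
 \av{|r|}=\alpha\sigma^2,\qquad\av{(r+\alpha z)^2}=\alpha(2-\alpha)\sigma^2,\qquad\av{(\partial_zr+\alpha)^2}=\alpha(1-\alpha).
\end{equation}
Next, with $s=b(1-\alpha)/\alpha^2$, define the symbols
\[
 \varrho=\frac\lambda{\lambda+s},\qquad\upsilon=\frac{\varrho-\alpha}{\alpha(1-\alpha)} .
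\]
Equation~\eqref{eq:stieltjes} and its derivative in $s$ give
\begin{equation}\label{eq:symbols}
 \overline\varrho=\alpha,\qquad\overline{\varrho(1-\varrho)}=\frac{\alpha(1-\alpha)}{2-\alpha},\qquad\overline\upsilon=0,\qquad\overline{\upsilon^2}=\frac1{\alpha(2-\alpha)} .
\end{equation}
In particular, the matrix $U=\Op(\upsilon)$ is flat.

We call $\omega$ \emph{regular} if it is measurable, is $C^2$ in $(\zeta,z)$, and if $\omega(x,0,0)$ and the partial derivatives of orders one and two in $(\zeta,z)$ are uniformly bounded. Let $h$ be a regular function such that
\begin{equation}\label{eq:h}
 \av h=\av{\partial_zh}=0,\qquad\overline{\upsilon^2}\av{h^2}=\sigma^2,\qquad\overline{\upsilon^2}\av{(\partial_zh)^2}\leq3/4 .
\end{equation}
By \eqref{eq:scalar} and \eqref{eq:symbols}, the function $r+\alpha z$ satisfies \eqref{eq:h} with $1/2$ in place of $3/4$. Later, $h$ will be a smoothed version of it. We define vectors $z^l\in\RR^N$ by
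\begin{equation}\label{eq:iter}
 z^0_i=\sigma(X_i)\zeta_i',\qquad z^{l+1}=U\tilde h^l .
\end{equation}
Here and below, $\omega^l$ is the vector with entries $\omega(X_i,\zeta_i,z^l_i)$, and $\tilde\omega^l=\omega^l-\E_*\omega^l$. For fixed $l$ and regular $\omega$, the vectors $z^l$ and $\omega^l$ are Lipschitz functions of $(\zeta,\zeta')$, uniformly in $N$. By (G1), their conditional covariance matrices are bounded, and so are all conditional moments of their entries.

For each $x$, let $(\mathsf z^l)_{l\geq0}$ be the centered Gaussian sequence, independent of $\zeta$, in which $\mathsf z^0$ has variance $\sigma^2$ and is independent of the other terms, and
\[
 \E[\mathsf z^{l+1}\mathsf z^{l'+1}]=\overline{\upsilon^2}\;\E\big[h(\zeta,\mathsf z^l)h(\zeta,\mathsf z^{l'})\big].
\]
All terms have variance $\sigma^2$. Expanding $h$ in Hermite polynomials of $z/\sigma$, and using $1-\rho^j\leq j(1-\rho)$ for $|\rho|\leq1$, we obtain
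\begin{equation}\label{eq:contract}
 \E(\mathsf z^{l+1}-\mathsf z^l)^2=\overline{\upsilon^2}\;\E\big(h(\zeta,\mathsf z^l)-h(\zeta,\mathsf z^{l-1})\big)^2\leq\tfrac34\,\E(\mathsf z^l-\mathsf z^{l-1})^2 .
\end{equation}

\begin{proposition}\label{prop:SE}
For fixed $l$, the following holds as $N\to\infty$.
\begin{enumerate}[(i)]
\item Consider the bounded Lipschitz distance between the conditional law of $(\zeta_i,z^0_i,\dots,z^l_i)$ and the law of $(\zeta,\mathsf z^0,\dots,\mathsf z^l)$ at $x=X_i$. Its average over $i\leq N$ tends to $0$ in probability.
\item If $\omega,\omega'$ are regular with $\av{\partial_z\omega}=\av{\partial_z\omega'}=0$, then for $j,j'\leq l$,
\[
 \Cov_*(\omega^j,\omega'^{j'})\approx\diag\big(\Cov(\omega(\zeta,\mathsf z^j),\omega'(\zeta,\mathsf z^{j'}))\big).
\]
\end{enumerate}
\end{proposition}

The proof uses the following lemma. It is in the spirit of the asymptotic freeness results of \citet{AF14}, but the diagonal entries may be dependent.

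\begin{lemma}\label{lem:words}
Let $A_0,\dots,A_l$ be flat design matrices. Let $D_1,\dots,D_l$ be bounded diagonal matrices whose diagonals are $C^1$ and uniformly Lipschitz maps $\RR^{2N}\to\RR^N$. If $\E_*D_a\approx0$ for each $a$, then $W=A_0D_1A_1\cdots D_lA_l$ is flat.
\end{lemma}

\begin{proof}
We may assume that $\E_*D_a=0$, and we argue by induction on $l$. Write $W=P^aD_aQ^a$, where $P^a$ is flat by the induction hypothesis. The Lipschitz property gives
\[
 |\nabla W_{ij}|^2\leq C\sum_a\sum_{i'}(P^a_{ii'})^2(Q^a_{i'j})^2 .
\]
The rows and columns of $Q^a$ have bounded norms. By the Cauchy--Schwarz inequality, $\sum_{i,j}|\nabla W_{ij}|^4\leq C\sum_a\sum_{i,i'}(P^a_{ii'})^4$. Hence $W-\E_*W$ is flat by (G1).

For the mean, write $W=A_0D_1W'$. For $a\geq2$, write $W'=P'^aD_aQ^a$, where $P'^a$ is flat. Applying (G2) to $(D_1)_{ii}$ and $W'_{ij}$ gives
\[
 \E_*[D_1W']=\sum_{a\geq2}\int_0^1\E_*\big[(P'^a\odot J^{a,t})\,Q^a\big]\,\rmd t .
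\]
Here $\odot$ is the entrywise product and $J^{a,t}_{ii'}=\nabla(D_1)_{ii}(\xi_t)\cdot\nabla(D_a)_{i'i'}(\xi)$. The matrix $J^{a,t}$ is a product of two Jacobians, so it is bounded. Thus
\[
 \E\norm{P'^a\odot J^{a,t}}_\HS^2\leq\Big(\sum_{i,i'}\E(P'^a_{ii'})^4\Big)^{1/2}(CN)^{1/2}=o(N),
\]
and $\E_*W$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:SE}]
Say that a random vector $V\in\RR^N$ is \emph{almost linear} if it is a $C^2$ and uniformly Lipschitz function of $(\zeta,\zeta')$, with $\E_*V=0$ and $\sum_i\E\norm{\nabla^2V_i}^4=o(N)$. Given finitely many such vectors, we can discard $\oP(N)$ indices, depending on the design, so that $\E_*\norm{\nabla^2V_i}^4\to0$ uniformly on the others. Apply (G3) to linear combinations, the case of a vanishing variance being trivial. Uniformly over the remaining $i,i'$, the joint conditional law of the $i$th and $i'$th entries is then at vanishing distance from the centered Gaussian law with the same covariance. Because moments are bounded, the approximation extends to means of products of Lipschitz functions.

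We prove by induction the following statement $(\mathrm H_l)$. The vectors $z^0,\dots,z^l$ are almost linear, and for $j,j'\leq l$ the matrices
\[
 \Cov_*(z^j,\zeta)\qquad\text{and}\qquad\Cov_*(z^j,z^{j'})-\diag\big(\E[\mathsf z^j\mathsf z^{j'}]\big)
\]
are flat. This is clear for $l=0$. Assume $(\mathrm H_l)$. Then (i) holds at level $l$.

\emph{Step 1.} Let $j\leq l$, let $\omega$ be regular with $\av{\partial_z\omega}=0$, and let $A$ be a flat design matrix. We show that $V=A\tilde\omega^j$ is almost linear and that $\Cov_*(V,\zeta)$ and $\Cov_*(V,\zeta')$ are flat.

Let $D$ and $D^a$ be the diagonal matrices with diagonals $(\partial_z\omega)^j$ and $(\partial_zh)^a$, for $a<j$. Their conditional means are negligible by (i). By Lemma~\ref{lem:words}, the $j+1$ matrices
\[
 A,\qquad ADU,\qquad ADUD^{j-1}U,\qquad\dots,\qquad ADUD^{j-1}U\cdots D^1U
\]
are flat. By the chain rule, $\nabla^2V_i$ is a sum over these matrices $W$ of terms $\sum_{i'}W_{ii'}J_{i'}^\top S_{i'}J_{i'}$. Here $S_{i'}$ is a bounded $2\times2$ Hessian of $\omega$ or $h$, and $J_{i'}$ is the Jacobian of $(\zeta_{i'},z^a_{i'})$ at the corresponding level $a$. Since $\sum_{i'}J_{i'}^\top J_{i'}$ is bounded,
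\[
 \norm{\nabla^2V_i}\leq C\sum_W\max_{i'}|W_{ii'}|,
\]
so $V$ is almost linear. The two covariance matrices are the conditional means of the Jacobians of $V$ in $\zeta$ and $\zeta'$. These are sums of matrices $W$ multiplied by bounded diagonal matrices, hence flat.

\emph{Step 2.} We prove (ii) at level $l$. The diagonal of $\Sigma=\Cov_*(\omega^j,\omega'^{j'})$ has the required limit by (i). Let $A$ be the off-diagonal part of $\Sigma$.

By $(\mathrm H_l)$, after discarding $\oP(N)$ indices, the pairs $(\zeta_i,z^j_i)$ and $(\zeta_{i'},z^{j'}_{i'})$ are asymptotically jointly Gaussian and uncorrelated, uniformly over $i\neq i'$. So $A_{ii'}\to0$ uniformly on the remaining indices. Each row or column of $A$ has at most $C/\delta^2$ entries larger than $\delta$ in absolute value. There are therefore $\oP(N)$ such entries in all, for each $\delta>0$, and $A$ is flat.

We can now apply Step~1 to $V=A\tilde\omega'^{j'}$. It shows that $(\zeta_i,z^j_i,V_i)$ is asymptotically Gaussian. Integration by parts in the approximating Gaussian law gives, on average over $i$,
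\[
 \E_*[\omega^j_iV_i]=\av{\partial_z\omega}(X_i)\Cov_*(z^j_i,V_i)+\av{\partial_\zeta\omega}(X_i)\Cov_*(\zeta_i,V_i)+\oP(1)=\oP(1).
\]
But $\sum_i\E_*[\omega^j_iV_i]=\sum_{i,i'}A_{ii'}\Sigma_{ii'}=\norm A_\HS^2$. Thus $A$ is negligible.

\emph{Step 3.} Step~1 applies to $z^{l+1}=U\tilde h^l$. For $j\leq l$, Step~2 and Proposition~\ref{prop:symbol} give
\[
 \Cov_*(z^{l+1},z^{j+1})=U\Cov_*(h^l,h^j)\,U\approx\Op\big(\upsilon^2\,\E[h(\zeta,\mathsf z^l)h(\zeta,\mathsf z^j)]\big).
\]
Now $(\mathrm H_{l+1})$ follows from Proposition~\ref{prop:symbol}(iii).
\end{proof}

We shall evaluate unbounded quadratic forms, such as that of $M^{-1}$, on these vectors. For a sequence of random vectors $v$ with $\E_*v=0$, put
\[
 \norm v_\diamond=\limsup_{N\to\infty}\big(N^{-1}\E\tr\Cov_*(v,v)^5\big)^{1/10}.
\]
This is a seminorm, since it comes from the Schatten norm of order $10$ of the map $a\mapsto a^\top v$. For a design matrix $A$ of norm at most $C$, we have $\norm{Av}_\diamond\leq C\norm v_\diamond$. For a positive semidefinite design matrix $S$, H\"older's inequality gives
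\begin{equation}\label{eq:holder}
 \limsup N^{-1}\E[v^\top Sv]\leq\norm v_\diamond^2\,\limsup\big(N^{-1}\E\tr S^{5/4}\big)^{4/5}.
\end{equation}
For regular $\omega$ and $l\geq1$, we claim that
\begin{equation}\label{eq:white}
 \norm{\tilde\omega^l}_\diamond\leq C\sup_x\av{\omega^2}^{1/2},\qquad\norm{\tilde h^l-\tilde h^{l-1}}_\diamond\leq C(3/4)^{l/2},
\end{equation}
with $C$ independent of $\omega$, $h$ and $l$. For the first bound, write $\omega=\av{\partial_z\omega}z+\omega_0$. Apply Proposition~\ref{prop:SE}(ii) to $\omega_0$, and use $\norm{z^l}_\diamond\leq C\norm{\tilde h^{l-1}}_\diamond\leq C$. The second bound follows from Proposition~\ref{prop:SE}(ii) and \eqref{eq:contract}.

\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $\vartheta\in(0,1)$ and take $N=\lfloor2n/(1+\vartheta)\rfloor$ and $N^+=N+\lceil\vartheta N\rceil$. For $i>N$, let $(X_i,y_i)$ be further independent copies of $(X,Y)$. We realize the training sample as the first $n$ pairs with $y_i\neq0$. With probability tending to one, it contains all the labelled pairs with $i\leq N+\vartheta N/4$ and none with $i>N^+$. Call this event $\Omega$.

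\subsubsection{Construction of a primal--dual pair}

Let $\eps>0$. For $a\in\{-1,0,1\}$, choose a regular function $\chi_a(x,\zeta)$ with $0\leq\chi_a\leq\1_{\{y=a\}}$, equal to this indicator when $\zeta$ is at distance at least $\eps$ from the two thresholds defining $y$. Choose a smooth function $g_\eps$ with $0\leq g_\eps'\leq1$ that vanishes on $(-\infty,0]$, has derivative $1$ on $[\eps,1/\eps]$ and is eventually constant. Set
\begin{align*}
 r_\eps&=\sum_{a=\pm1}a\chi_a\,g_\eps\big(1-a(m+z)\big),\\
 w_\eps&=\sum_{a=\pm1}a\chi_a\,g_\eps\big(a(m+z)-1\big)+\chi_0\big(g_\eps(m+z)-g_\eps(-m-z)\big).
\end{align*}
These functions are regular and bounded. They satisfy $yr_\eps\geq0$ and $yw_\eps\geq0$, and $r_\eps=0$ when $y=0$. As $\eps\to0$, in the norm $\sup_x\av{(\cdot)^2}^{1/2}$,
\[
 r_\eps\to r,\qquad\partial_zr_\eps\to\partial_zr,\qquad y+w_\eps\to m+z+r .
\]
Let $h$ be the positive multiple of $r_\eps-\av{r_\eps}-\av{\partial_zr_\eps}z$ that satisfies $\av{h^2}=\alpha(2-\alpha)\sigma^2$ at each $x$. Then $h\to r+\alpha z$. For small $\eps$, condition \eqref{eq:h} holds and $|\partial_zh|\leq C$. We run \eqref{eq:iter} for $l$ steps. We write $\mathfrak e$ for any quantity, independent of $N$, that tends to $0$ as $(l,\eps)\to(\infty,0)$.

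We need to prescribe conditional means exactly while respecting the signs of the labels. For a vector $e$ depending on the design, let
\[
 \mathcal S(e)_i=e_i\,\1_{\{y_ie_i>0\}}\big/\E_*\1_{\{y_ie_i>0\}},\qquad0/0=0 .
\]
Its entries are conditionally independent, vanish when $y_i=0$, and satisfy $0\leq y_i\mathcal S(e)_i\leq C|e_i|$. Its conditional mean is $e$. Choose a polynomial $m_\eps$, bounded on $[0,1]^p$ uniformly in $\eps$, with $\norm{m_\eps-m}_{L^{10}(\P_X)}\leq\eps$. We identify functions of $x$ with the vectors of their values at the design, and define
\[
 u=y+w_\eps^l+\mathcal S\big(m_\eps-\E_*[y+w_\eps^l]\big),\qquad\psi=\diag(\alpha/b)\big(r_\eps^l+\mathcal S(-\E_*r_\eps^l)\big).
\]
Then $\E_*u=m_\eps$ and $\E_*\psi=0$. Moreover,
\begin{equation}\label{eq:feasible}
 y_iu_i\geq1\ \text{ and }\ y_i\psi_i\geq0\quad\text{if }y_i\neq0,\qquad\psi_i=0\quad\text{if }y_i=0 .
\end{equation}
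By Proposition~\ref{prop:SE}(i), both arguments $e$ of $\mathcal S$ satisfy $\limsup N^{-1}\sum_i\E e_i^{10}\leq\mathfrak e$, and
\begin{equation}\label{eq:close}
 \limsup N^{-1}\E\big[\,|u-m-z^l-r^l|^2+|\psi-\diag(\alpha/b)r^l|^2\,\big]\leq\mathfrak e .
\end{equation}
We also have
\[
 \norm{u-m_\eps-\tilde h^l-\diag(1-\alpha)z^l}_\diamond+\norm{\psi-\diag(\alpha/b)(\tilde h^l-\diag(\alpha)z^l)}_\diamond\leq\mathfrak e .
\]
Indeed, the terms $\mathcal S(e)$ and $y-\chi_1+\chi_{-1}$ have independent entries, and are small in this seminorm after centering. The remaining differences are regular functions, to which \eqref{eq:white} applies.

Now replace $\tilde h^l$ by $\tilde h^{l-1}$ using \eqref{eq:white}, and recall that $z^l=\Op(\upsilon)\tilde h^{l-1}$. Since
\[
 1+(1-\alpha)\upsilon=\frac\varrho\alpha,\qquad\frac\alpha b(1-\alpha\upsilon)=\frac\varrho{\alpha\lambda},
\]
we obtain
\begin{equation}\label{eq:pair}
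 \norm{u-m_\eps-u^\circ}_\diamond+\norm{\psi-\psi^\circ}_\diamond\leq\mathfrak e,
\end{equation}
where $u^\circ=\Op(\varrho/\alpha)\tilde h^{l-1}$ and $\psi^\circ=\Op(\varrho/(\alpha\lambda))\tilde h^{l-1}$. The two symbols differ by the factor $\lambda$. This is an approximate form of the stationarity condition for \eqref{eq:svm}. By Proposition~\ref{prop:SE}(ii),
\begin{equation}\label{eq:covs}
 \Cov_*(u^\circ,u^\circ)\approx\Op\Big(\frac{\av{h^2}\varrho^2}{\alpha^2}\Big),\qquad\Cov_*(\psi^\circ,\psi^\circ)\approx\Op\Big(\frac{\av{h^2}\varrho^2}{\alpha^2\lambda^2}\Big).
\end{equation}
These symbols are bounded and do not depend on $l$ or $\eps$. Finally, $\varrho/\lambda=(1-\varrho)/s$, so \eqref{eq:scalar} and \eqref{eq:symbols} give
\begin{equation}\label{eq:energy}
 \frac{\av{h^2}}{\alpha^2}\,\overline{\varrho^2/\lambda}=\frac{\alpha^2\sigma^2}b=\frac\alpha b\av{|r|}.
\end{equation}
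Let $\mathcal E$ be the integral of this function with respect to $\P_X$. We now show that both the primal and the dual values are close to $\mathcal E$.

\subsubsection{The primal value}

For $N<i\leq N^+$, set $u_i=y_i+\mathcal S(m_\eps-\E_*y)_i$. These entries are bounded, conditionally independent of each other and of the first $N$, and satisfy $y_iu_i\geq1$. Let $\tilde G$ be the sum of $m_\eps$ and of the minimal norm interpolant of $u-m_\eps$ on the $N^+$ points. On $\Omega$, it is feasible for \eqref{eq:svm}. We claim that
\begin{equation}\label{eq:primal}
 \limsup\big(\E\norm{\tilde G}_\HH^2/T_N\big)^{1/2}\leq\sqrt{\mathcal E}+\mathfrak e+C\vartheta^c .
\end{equation}
The fixed polynomial $m_\eps$ does not contribute. By \eqref{eq:interp}, we must evaluate the quadratic form of $(M^+)^{-1}$, where $M^+$ is the extension of $M$ to $N^+$ points. Proposition~\ref{prop:edge} applies to $M^+$. Extend $u^\circ$ by zero. Then $\norm{u-m_\eps-u^\circ}_\diamond\leq\mathfrak e+C\vartheta^{1/10}$, so by \eqref{eq:holder} it remains to consider $u^\circ$.

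The matrix $S=(M^+)^{-1}-M^{-1}\oplus0$ has rank $N^+-N$ and satisfies $0\preceq S\preceq(M^+)^{-1}$. Proposition~\ref{prop:edge} with $\theta=13/10$ and H\"older's inequality give $\E\tr S^{5/4}\leq C\vartheta^{1/26}N$. For $\delta>0$, the same proposition gives
\[
 \E\tr\big(M^{-1}-(M+\delta)^{-1}\big)^{5/4}\leq\delta^{1/20}\,\E\tr M^{-13/10}\leq C\delta^{1/20}N .
\]
Lastly, \eqref{eq:covs}, \eqref{eq:energy} and Proposition~\ref{prop:symbol} imply
\[
 \lim N^{-1}\E\big[u^{\circ\top}(M+\delta)^{-1}u^\circ\big]\leq\mathcal E .
\]
Using \eqref{eq:holder} and letting $\delta\to0$ proves \eqref{eq:primal}.

\subsubsection{The dual value}

The large eigenvalues of $M$ amplify the error in \eqref{eq:pair}, so $\psi^\top M\psi$ need not be of order $N$. We remove their contribution with the additional training points.

Fix an inner cube $B$ and $\tau>0$. Split $\diag(\1_B)\psi=\psi'+\psi''$, where $\psi''=M_B(M_B+\tau)^{-1}\psi$. Let $\mu'$ and $\mu''$ be the measures with masses $\psi_i'/N$ and $\psi_i''/N$ at the points $X_i$. Both are supported in $B$. We have
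\[
 T_Nk[\mu']=N^{-1}\psi^\top\varphi_\tau(M_B)\psi,\qquad\varphi_\tau(\lambda)=\frac{\tau^2\lambda}{(\lambda+\tau)^2}\leq\min(\lambda,\tau).
\]
By \eqref{eq:pair}--\eqref{eq:energy} and Proposition~\ref{prop:symbol},
\[
 \limsup\big(T_N\E k[\mu']\big)^{1/2}\leq\sqrt{\mathcal E}+\sqrt\tau\,\mathfrak e,\qquad\norm{\psi''}_\diamond\leq\iota(\tau)+\mathfrak e .
\]
Here $\iota(\tau)^{10}$ is a constant times the integral of the local mean of $(\lambda/(\lambda+\tau))^{10}$. It tends to $0$ as $\tau\to\infty$.

Apply Lemma~\ref{lem:quad} conditionally on $\mu''$, with the pairs $N<i\leq N+\vartheta N/4$, which are independent of $\mu''$. We can take $R$ of order $\sqrt{T_N}$, with constants depending on $B$ and $\vartheta$. Then $T_N\norm{\mu''}_{(R)}^2=N^{-1}\psi''^\top S\psi''$, where now
\[
 S_{ij}=\frac{T_N}N\sum_\ell\frac{e_\ell(X_i)e_\ell(X_j)}{\max(R,[\ell])^2}.
\]
Separating the diagonal from the other entries and using \eqref{eq:cross}, we find
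\[
 \E\tr S^2\leq C_B\Big(N\Big(\frac{T_NL_N}{NR}\Big)^2+\frac{T_N^2L_N}{R^3}\Big)\leq C_{B,\vartheta}N .
\]
So \eqref{eq:holder} applies. With the weights $c_i\geq0$ given by the lemma, the measure $\mu=\mu'+\mu''+\sum_{i>N}c_iy_i\delta_{X_i}$ satisfies
\begin{equation}\label{eq:dual}
 \limsup\big(T_N\E k[\mu]\big)^{1/2}\leq\sqrt{\mathcal E}+\sqrt\tau\,\mathfrak e+C_{B,\vartheta}\big(\iota(\tau)+\mathfrak e\big).
\end{equation}

On $\Omega$, by \eqref{eq:feasible}, the measure $\mu$ is carried by the training points and has the signs of their labels. We have $\norm{\hat G_n}_\HH^2/T_N\geq2\mu(\hat G_n)-T_Nk[\mu]$. Together with \eqref{eq:proj}, this gives on $\Omega$
\begin{multline}\label{eq:gap}
 \frac{\norm{\tilde G-\hat G_n}_\HH^2}{T_N}+\frac2N\sum_{i\leq N}\1_B(X_i)|\psi_i|\big(y_i\hat G_n(X_i)-1\big)\\
 \leq\frac{\norm{\tilde G}_\HH^2}{T_N}+T_Nk[\mu]-\frac2N\sum_{i\leq N}\1_B(X_i)|\psi_i| .
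\end{multline}
Every term on the left is nonnegative. By \eqref{eq:close} and \eqref{eq:energy}, the mean of $N^{-1}\sum_i\1_B(X_i)|\psi_i|$ is asymptotically at least $\mathcal E-C\P_X(B^c)-\mathfrak e$. This remains true after restriction to $\Omega$, since the entries of $\psi$ are bounded.

Choose first $\vartheta$ and $\P_X(B^c)$ small, then $\tau$ large, then $l$ large and $\eps$ small. By \eqref{eq:primal} and \eqref{eq:dual}, the upper limit of the mean of \eqref{eq:gap} on $\Omega$ is then arbitrarily small.

\subsubsection{From the duality gap to the test points}

Let $z^{l,\eps}$ denote the iterate with parameters $l$ and $\eps$, and consider the seminorm $\limsup(N^{-1}\E|\cdot|^2)^{1/2}$. By Proposition~\ref{prop:SE}(i) and \eqref{eq:contract}, the distance from $z^{l,\eps}$ to $z^{l_0,\eps}$ is at most $C(3/4)^{l_0/2}$ for $l\geq l_0$. For fixed $l_0$, the distance from $z^{l_0,\eps}$ to $z^{l_0,\eps_0}$ tends to $0$ as $\eps,\eps_0\to0$. This follows by induction on $l_0$, because $U$ is bounded, $|\partial_zh|\leq C$ and $h\to r+\alpha z$. The iterates therefore form a Cauchy family.

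We now let $\vartheta,B,\tau,l,\eps$ depend on $n$ and tend to their limits slowly enough, in the order above. Write $z=z^{l,\eps}$ and $r_i=r(X_i,\zeta_i,z_i)$. The error in \eqref{eq:close} and the left side of \eqref{eq:gap} then tend to $0$ in probability. Moreover, $z$ can be approximated arbitrarily well, in the above seminorm, by an iterate $z^{l_0,\eps_0}$ with fixed parameters.

For $i\leq N$, put $\Delta_i=\hat G_n(X_i)-u_i$ and $a_i=\min(1,|r_i|)$. Recall that $m+z+r=y$ when $r\neq0$, and that $b$ is finite. From \eqref{eq:interp}, \eqref{eq:close} and \eqref{eq:gap} we get
\begin{equation}\label{eq:two}
 \Delta^\top M^{-1}\Delta=\oP(N),\qquad\sum_{i\leq N}a_i\min(1,|\Delta_i|)=\oP(N).
\end{equation}
The second estimate says nothing about the test points, where $a_i=0$. We use the first to extend it to them.

Let $\mathcal V$ be the span of the eigenvectors of $M$ with eigenvalues above $\lambda_n$, where $\lambda_n\to\infty$ slowly. This space depends on the design only, and $\dim\mathcal V=\oP(N)$ by Proposition~\ref{prop:symbol}. The projection $\Delta'$ of $\Delta$ on $\mathcal V$ satisfies
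\[
 |\Delta-\Delta'|^2\leq\lambda_n\Delta^\top M^{-1}\Delta=\oP(N).
\]
Fix $\delta>0$. The sets $\{i:v_i>\delta\}$, $v\in\mathcal V$, form a class of Vapnik--Chervonenkis dimension at most $\dim\mathcal V+1$. By Sauer's lemma, the family $\mathcal F$ of sets $\{i:|v_i|>\delta\}$, $v\in\mathcal V$, has cardinality $\exp(\oP(N))$.

Let $a_i'=\min(1,|r_{\eps_0}(X_i,\zeta_i,z^{l_0,\eps_0}_i)|)$. The upper limit of $N^{-1}\sum_i\E|a_i-a_i'|$ can be made arbitrarily small by the choice of $l_0,\eps_0$. By Proposition~\ref{prop:SE}(i), we have $\E_*a_i'\geq c_0$ for all but $\oP(N)$ indices, where $c_0>0$ does not depend on $l_0$ or on small $\eps_0$. For each $\mathcal I\in\mathcal F$, the sum $\sum_{i\in\mathcal I}a_i'$ is a $C_{l_0,\eps_0}\sqrt N$-Lipschitz function of $(\zeta,\zeta')$. By (G1) and a union bound, all these sums are within $\oP(N)$ of their conditional means. Hence
\[
 c_0\,\#\mathcal I\leq\sum_{i\in\mathcal I}a_i+\oP(N)\qquad\text{uniformly over }\mathcal I\in\mathcal F .
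\]
For $\mathcal I=\{i:|\Delta_i'|>\delta\}$, the right side is $\oP(N)$ by \eqref{eq:two}. As $\delta$ is arbitrary, $\sum_{i\leq N}\min(1,|\Delta_i|)=\oP(N)$.

Since $r_i=0$ when $y_i=0$, we deduce that, for $\omega$ as in the theorem,
\[
 \frac2N\sum_{i\leq N}\1_{\{y_i=0\}}\omega\big(X_i,\hat G_n(X_i)\big)=\frac2N\sum_{i\leq N}\1_{\{y_i=0\}}\omega\big(X_i,m(X_i)+z_i\big)+\oP(1).
\]
On the right, approximate $z$ by $z^{l_0,\eps_0}$ and the indicator by $\chi_0$. Concentration (G1), Proposition~\ref{prop:SE}(i) and the law of large numbers show that the right side tends to $\E[\omega(X,m(X)+\sigma(X)Z)]$. Given the training sample and the set of unlabelled indices, the unlabelled points are independent with law $\P_X$. The left side is therefore $\int\omega(x,\hat G_n(x))\P_X(\rmd x)+\oP(1)$, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:risk}}

The limiting law in Theorem~\ref{thm:gauss} has no atom at $0$. Bounding indicators above and below by Lipschitz functions, we get $\P_X(\hat G_n=0)\to0$ and
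\[
 R(\hat G_n)\longrightarrow\int\big(\eta\,\Phi(-m/\sigma)+(1-\eta)\,\Phi(m/\sigma)\big)\,\rmd\P_X
\]
in probability. This limit is $R_\infty$, because $m/\sigma=(a_--a_+)/2$ has the sign of $2\eta-1$. By Proposition~\ref{prop:margin}, $\limsup_t|R(\hat F^n_t)-R(\hat G_n)|\leq\P_X(\hat G_n=0)$.\qed

\appendix

\section{Proofs related to Sections~\ref{sec:kernel} and~\ref{sec:gram}}\label{sec:app}

\subsection{Proofs of Lemmas~\ref{lem:kernel} and~\ref{lem:quad}}

Let $k_a$ be the connection kernel in dimension one with depth $a$, so that $k_0=1$. Along a branch of a completely random tree, the split coordinates are independent and uniform. Therefore
\begin{equation}\label{eq:tensor}
 k=\sum_{d_1+\dots+d_p=d}\frac{d!}{p^d\,d_1!\cdots d_p!}\;k_{d_1}\otimes\dots\otimes k_{d_p}.
\end{equation}
Let $w_a$ be the intensity on $(0,1)$ of the $2^a-1$ cuts. Conditioning on the first cut gives $w_1=1$ and
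\[
 w_{a+1}(u)=1+\int_u^1\frac{w_a(v)}v\,\rmd v+\int_0^u\frac{w_a(v)}{1-v}\,\rmd v .
\]
So $w_a\geq1$ is integrable, and bounded on compact subsets of $(0,1)$. For a measure $\mu$ on $[0,1]$, we write $W(u)=\mu([0,u])$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
By the Cauchy--Schwarz inequality, $k_a\succeq2^{1-a}k_1$ for $a\geq1$. Since $d\geq p$, \eqref{eq:tensor} gives $k\succeq c\,k_1^{\otimes p}$. Now
\[
 k_1[\mu]=\int_0^1\big(W(u)^2+(W(1)-W(u))^2\big)\,\rmd u
\]
dominates each of $\int W^2$, $W(1)^2/2$ and $\int(W(u)-uW(1))^2\rmd u$. Integration by parts then shows that polynomials belong to the space of $k_1$. For $\ell\neq0$, the function $W(u)-uW(1)$ has Fourier coefficient $\hat\mu(\ell)/(2\pi\mathrm i\ell)$. Taking tensor products proves (i).

For (ii), we have $k(x,x')\succeq c\,k_1(x_j,x_j')$ for each $j$. The intervals of length $d_{ij}$ centered at the $j$th coordinates of the points do not overlap. On the $i$th interval, the function $W$ of the $j$th marginal takes two values that differ by $c_i$. This interval contributes at least $c_i^2d_{ij}/4$ to $\int W^2$.

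For (iii), let $\mu$ be supported in $[\delta,1-\delta]$. The mass of an interval is a difference of two values of $W$, so $k_a[\mu]\leq C_\delta(W(1)^2+\int_\delta^{1-\delta}W^2)$. Subtract from $W$ the affine function going from $0$ to $W(1)$ on $[\delta,1-\delta]$. The difference has sine coefficients $(1-2\delta)\mu(e_\ell)/(\pi\ell)$. This proves (iii) in dimension one, and \eqref{eq:tensor} gives the general case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $R\geq2$ and $g=\sum_{[\ell]\leq R}\mu(e_\ell)e_\ell$. Using $q$ sample points, define
\[
 \mu'=\mu-\frac1q\sum_{i\leq q}\frac{g(X_i)}{f(X_i)}\,\frac{\1_{\{Y_ig(X_i)<0\}}}{\mathbb P(Y_ig(X_i)<0\mid X_i)}\,\delta_{X_i}.
\]
The added masses lie in $B$ and have the signs of the labels. We have $\E\mu'(e_\ell)=\mu(e_\ell)\1_{\{[\ell]>R\}}$. By Assumption~\ref{ass:data}, $\Var\mu'(e_\ell)\leq C_Bq^{-1}\int g^2$. Then \eqref{eq:cross} gives
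\[
 \E\norm{\mu'}_{(R/2)}^2\leq\sum_{[\ell]>R}\frac{\mu(e_\ell)^2}{[\ell]^2}+\frac{C_B\log^{p-1}(2R)}{qR}\sum_{[\ell]\leq R}\mu(e_\ell)^2 .
\]
For $q=\lceil C_BR\log^{p-1}(2R)\rceil$, this is at most $\norm\mu_{(R)}^2$. Repeat the step with fresh points at the levels $R/2,R/4,\dots,2$. The total number of points is at most a constant times the first value of $q$. We conclude with Lemma~\ref{lem:kernel}(iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:edge}}

The condition $p\geq2$ enters through the following elementary bound on the $L^4$ norm of the Dirichlet kernel of a hyperbolic cross.

\begin{lemma}\label{lem:add}
For $R\geq2$, the equation $\ell^1+\ell^2+\ell^3+\ell^4=0$ has at most $CR^3\log^{p-1}R$ solutions in $\Gamma_R^4$.
\end{lemma}

\begin{proof}
Cover $\Gamma_R$ by the boxes $\prod_i[-2^{j_i},2^{j_i}]$ with $j\in\mathbb N^p$ and $\sum_ij_i=J:=\lceil\log_2R\rceil+p$. For four boxes $j^1,\dots,j^4$, put $e=\sum_i\max_aj^a_i-J\geq0$. In each coordinate, the entry with the largest range is determined by the other three. So these boxes contain at most $C2^{3J-e}$ solutions. Each $j^a$ is within $\ell^1$ distance $2e$ of $j^1$. For a given $e$, there are thus at most $CJ^{p-1}(1+e)^{3p}$ choices of the boxes. Summing over $e$ gives the result.
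\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $\mathsf n(\eps)$ be the number of eigenvalues of $M$ below $\eps$. It suffices to prove that $\E\mathsf n(c\eps)\leq CN\eps^{4/3}$ for $\eps\leq1$.

Since $f$ is bounded, $\mathbb P(\max(d_{i1},d_{i2})\leq u)\leq CN^2u^2$. By Lemma~\ref{lem:kernel}(ii), $\E\mathsf n(\eps)\leq CN\eps^2L_N^4$. This settles the case $\eps\leq L_N^{-6}$.

For $L_N^{-6}\leq\eps\leq1$, take $R=N/(\eps L_N)$. The cardinality $q$ of $\Gamma_R$ is of order $N/\eps$. Let $\mathcal D(x)=q^{-1}\sum_{\ell\in\Gamma_R}e^{2\pi\mathrm i\ell\cdot x}$, and let $E$ be the matrix with entries $\mathcal D(X_i-X_j)\1_{\{i\neq j\}}$. Lemma~\ref{lem:kernel}(i) gives
\[
 M\succeq c'\,\frac{T_Nq}{NR^2}(\mathrm{Id}+E)\succeq2c\eps(\mathrm{Id}+E),
\]
so $\mathsf n(c\eps)\leq16\tr E^4$. On $L^2(\P_X)$, the kernel $\mathcal D(x-x')$ has rank $q$ and norm at most $C/q$. Also $\int\mathcal D^2=1/q$, and $\int\mathcal D^4\leq C/(qL_N^2)$ by Lemma~\ref{lem:add}. Sorting the terms of $\tr E^4$ according to whether they involve four, three or two distinct indices, we obtain
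\[
 \E\tr E^4\leq C\Big(\frac{N^4}{q^3}+\frac{N^3}{q^2}+\frac{N^2}{qL_N^2}\Big)\leq CN\big(\eps^2+\eps L_N^{-2}\big)\leq CN\eps^{4/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:symbol}}

We compare $k$ with a kernel that is periodic on each cube of a fine grid, and then treat the periodic case.

\medskip\noindent\textbf{Perturbation of the kernel.} Let $q$ be a bounded positive semidefinite kernel with a measurable feature map $\phi$ into a separable Hilbert space, and let $\lambda_1\geq\lambda_2\geq\dots$ be its eigenvalues for Lebesgue measure. Set
\begin{equation}\label{eq:N}
 \mathcal N_q(t)=\sum_i\min(1,t\lambda_i)=\min_\Pi\Big(\rank\Pi+t\int|\phi(x)-\Pi\phi(x)|^2\,\rmd x\Big),
\end{equation}
where $\Pi$ runs over orthogonal projections. The second formula shows that $\mathcal N_q$ is subadditive in $q$. Applied also to the empirical measure, it shows that the matrix $Q=(T_N/N)(q(X_i,X_j))$ satisfies $\E\tr\min(1,Q)\leq C\mathcal N_q(T_N)$.

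For $M,Q\succeq0$ and $s>0$, the matrix $(M+s)^{-1}-(M+Q+s)^{-1}$ lies between $0$ and $1/s$. Its trace is at most $C_s\tr\min(1,Q)$, as is seen by splitting the eigenvalues of $Q$ at $1$. Hence, for $M'\succeq0$,
\begin{equation}\label{eq:res}
 \pm(M-M')\preceq Q\quad\Longrightarrow\quad\norm{(M+s)^{-1}-(M'+s)^{-1}}_\HS^2\leq C_s\tr\min(1,Q).
\end{equation}
The same squared norm is also at most $s^{-2}\rank(M-M')$.

For a symmetric kernel $g$, define
\[
 |g|_j=\inf\Big\{\limsup_{t\to\infty}\frac{\mathcal N_q(t)}{\sqrt t\,\log^{j-1}t}:\ \pm g\preceq q\Big\}.
\]
This quantity is subadditive. When both factors on the right are finite,
\begin{equation}\label{eq:product}
 |g\otimes g'|_{j+1}\leq|g|_j\,|g'|_1 ;
\end{equation}
see \citet{KNN08} for finer results of this kind. Indeed, if $\pm g\preceq q$ and $\pm g'\preceq q'$, then $\pm g\otimes g'\preceq q\otimes q'$ and $\mathcal N_{q\otimes q'}(t)=\sum_i\mathcal N_q(t\lambda_i')$. If $c,c'$ exceed the upper limits for $q,q'$, then $\lambda_i'\leq(c'/i)^2$ for large $i$. The terms with $t\lambda_i'$ above a large constant add up to at most $(1+o(1))cc'\sqrt t\log^jt$. The others contribute $O(\sqrt t)$, since $\mathcal N_q(u)\leq Cu$.

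\medskip\noindent\textbf{Periodic approximation.} Divide $[0,1]$ into cells of length $h$, a negative power of two. For a function, a superscript $h$ denotes its averages over cells or products of cells. Let $\mathsf p^h(x,x')$ vanish when $x$ and $x'$ are in different cells, and otherwise let
\[
 \mathsf p^h(x,x')=h\sum_{\ell\neq0}(2\pi\ell)^{-2}e^{2\pi\mathrm i\ell(x-x')/h}.
\]
Let $\kappa(x)$ be obtained from \eqref{eq:tensor} by keeping the terms with all $d_j\geq1$ and replacing $k_{d_j}$ by $2w_{d_j}(x_j)$. This function is integrable and bounded below by a positive constant.

\begin{lemma}\label{lem:block}
As $h\to0$, we have $|k-\kappa^h(\mathsf p^h)^{\otimes p}|_p\to0$.
\end{lemma}

\begin{proof}
We start in dimension one. For an integrable $w\geq0$, the kernel defined by $q[\mu]=\int W^2w$ has the feature map $x\mapsto\1_{[x,1]}\in L^2(w)$. Projecting on the features of $j$ quantiles of $w$ in \eqref{eq:N} gives $\mathcal N_q(t)\leq j+t\norm w_{L^1}/j$. Thus $|q|_1\leq2\norm w_{L^1}^{1/2}$.

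The same bound, up to a constant factor, holds for a bounded kernel $g$ such that $|g[\mu]|\leq q[\mu]$ whenever $\mu$ annihilates finitely many given bounded functions. Indeed, projecting $\mu$ on this subspace shows that $\pm g\preceq2q+q'$ with $q'$ of finite rank.

Let $a\geq1$. The leaves that touch neither $0$ nor $1$ have pairs of endpoints with an integrable intensity $\tilde w_a(u,v)$. Suppose that $\mu$ gives zero mass to every cell and that $W$ has zero integral on every cell. Each cut is an endpoint of two leaves, so
\[
 k_a[\mu]=2\int W^2w_a-2\iint W(u)W(v)\,(\tilde w_a-\tilde w_a^h)(u,v)\,\rmd u\,\rmd v .
\]
By Parseval's identity, $(2w_a^h\mathsf p^h)[\mu]=2\int W^2w_a^h$. The difference is bounded by $\int W^2w$ for some $w\geq0$ with
\[
 \norm w_{L^1}\leq2\norm{w_a-w_a^h}_{L^1}+2\norm{\tilde w_a-\tilde w_a^h}_{L^1}\longrightarrow0 .
\]
Hence $|k_a-2w_a^h\mathsf p^h|_1\to0$, while $|2w_a^h\mathsf p^h|_1$ and $|k_a|_1$ are bounded. Replace the factors in \eqref{eq:tensor} one at a time, using \eqref{eq:product}. A term with some $d_j=0$ has $|\cdot|_{p-1}<\infty$, hence $|\cdot|_p=0$.
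\end{proof}

\noindent\textbf{The periodic case.} The next lemma uses the resolvent method of \citet{SB95}. Marchenko--Pastur limits for random Fourier matrices with lacunary frequencies appear in \citet{TW12}.

\begin{lemma}\label{lem:torus}
Let $V_1,\dots,V_N$ be independent and uniform on $[0,1]^p$. Let $a_\ell=\tau_NT_N/[\ell]^2$, where $\tau_N\to\tau>0$, and
\[
 \mathsf M_{ij}=\frac1N\sum_{\ell\in\ZZ_*^p}a_\ell\,e^{2\pi\mathrm i\ell\cdot(V_i-V_j)}.
\]
For $s>0$, the matrix $(\mathsf M+s)^{-1}-g\,\mathrm{Id}$ is flat, where $g$ solves \eqref{eq:stieltjes} with $b=\big(2^{p-1}\pi/(p-1)!\big)^2\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, $N^{-1}\#\{\ell:a_\ell>a\}\to(2/\pi)\sqrt{b/a}$ for each $a>0$. Keep only the frequencies with $1/A<a_\ell\leq A$. By \eqref{eq:cross}, \eqref{eq:N} and \eqref{eq:res}, this changes the resolvent by at most $C_sA^{-1/2}N$ in mean squared Hilbert--Schmidt norm, for large $N$. We first work with fixed $A$.

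Write $\mathsf M_{ij}=\phi_i^*\phi_j$, where $\phi_i=\phi(V_i)$ and $\phi(v)=(\sqrt{a_\ell/N}\,e^{2\pi\mathrm i\ell\cdot v})_\ell$. Then $|\phi|\leq C$, and $\E[\phi_1\phi_1^*]$ is diagonal with entries $a_\ell/N$. For a unit vector $u$, we have $N\E|u^*\phi_1|^2\leq A$. Moreover, $\E|u^*\phi_1|^8$ is at most the norm of the second moment operator of $\phi_1^{\otimes4}$. This is the norm of the convolution by $(\phi(0)^*\phi(v))^4$. The retained frequencies lie in $\Gamma_{CN/L_N}$, so Lemma~\ref{lem:add} gives
\[
 N\E|u^*\phi_1|^8\leq N\int|\phi(0)^*\phi(v)|^4\,\rmd v\leq CL_N^{-2}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:incoherent}
 \sup_{|u|=1}N\E|u^*\phi_1|^4\longrightarrow0 .
\end{equation}

Let $\mathsf R=(s+\sum_i\phi_i\phi_i^*)^{-1}$, let $\mathsf R_i$ be the same matrix without the $i$th term, and put $q_i=\phi_i^*\mathsf R_i\phi_i$. The Sherman--Morrison formula gives $\mathsf R\phi_i=\mathsf R_i\phi_i/(1+q_i)$. For $\mathsf G=(\mathsf M+s)^{-1}$, we have $s\mathsf G_{ij}=\1_{\{i=j\}}-\phi_i^*\mathsf R\phi_j$. Hence
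\[
 \mathsf G_{ii}=\frac1{s(1+q_i)},\qquad|\mathsf G_{ij}|\leq s^{-1}|\phi_i^*\mathsf R_j\phi_j|\quad(i\neq j).
\]
The vector $\mathsf R_j\phi_i$ is bounded and independent of $\phi_j$. By \eqref{eq:incoherent}, the off-diagonal part of $\mathsf G$ is flat.

By translation invariance, $\E[q_1\mid V_1]$ is a constant $\bar q$. Deleting a further point $j$ changes $q_1$ by at most $|\phi_1^*\mathsf R_{1j}\phi_j|^2$, where $\mathsf R_{1j}$ omits both terms. The Efron--Stein inequality and \eqref{eq:incoherent} give $\Var q_1\to0$. Thus $\mathsf G_{11}-g_N\to0$ in probability, where $g_N=1/(s(1+\bar q))$.

Take the mean of the $\ell$th diagonal entry in the identity
\[
 \mathrm{Id}=s\mathsf R+\sum_i\frac{\mathsf R_i\phi_i\phi_i^*}{1+q_i}.
\]
Both $|(\phi_1)_\ell|^2$ and $\E|(\mathsf R_1\phi_1)_\ell|^2$ are $O(1/N)$. So we may replace $q_i$ by $\bar q$ and $\mathsf R$ by $\mathsf R_1$, with an error $o(1)$ uniform in $\ell$. This gives
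\[
 \Big(s+\frac{a_\ell}{1+\bar q}\Big)\E(\mathsf R_1)_{\ell\ell}=1+o(1).
\]
Since $\bar q=N^{-1}\sum_\ell a_\ell\E(\mathsf R_1)_{\ell\ell}$, every limit point $g$ of $g_N$ solves
\[
 1=sg+\frac{\sqrt b}\pi\int_{1/A}^A\frac{ga}{1+ga}\,a^{-3/2}\,\rmd a .
\]
The right side is increasing in $g$, so $g_N$ converges. As $A\to\infty$, the equation becomes $1=sg+\sqrt{bg}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symbol}]
Couple each $X_i$ with a variable $X_i^h$ of density $f^h$, so that $\mathbb P(X_i\neq X_i^h)\leq\norm{f-f^h}_{L^1}$. Define $M^h$ like $M$, from the points $X_i^h$ and the kernel $\kappa^h(\mathsf p^h)^{\otimes p}$. Note that $\sqrt{T_N}\log^{p-1}T_N\leq CN$. Lemma~\ref{lem:block}, \eqref{eq:res} and the rank bound give
\begin{equation}\label{eq:approx}
 \lim_{h\to0}\limsup_{N\to\infty}N^{-1}\E\norm{\varphi(M)-\varphi(M^h)}_\HS^2=0
\end{equation}
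for $\varphi(\lambda)=1/(\lambda+s)$. These functions and the constants span a dense subspace of $C[0,\infty]$, so \eqref{eq:approx} holds for all $\varphi\in C[0,\infty]$. The same argument applies to $M_B$ and to the corresponding restriction of $M^h$.

The matrix $M^h$ is block diagonal, with one block for each cube of the grid. Given the cubes in which the points fall, each block is as in Lemma~\ref{lem:torus}, with $\tau=(2\pi)^{-2p}\kappa^h/f^h$. We therefore set
\[
 b=\Big(\frac{\pi^{1-p}}{2(p-1)!}\Big)^2\,\frac\kappa f
\]
in the open cube, and $b=1$ on its boundary. Letting $h\to0$ in \eqref{eq:approx} yields three facts, for $\varphi\in C[0,\infty]$.
\begin{enumerate}[(a)]
\item The matrix $\varphi(M)-\diag(\overline\varphi)$ is flat.
\item We have $\diag(g)\varphi(M)\approx\varphi(M)\diag(g)$ for dyadic step functions $g$, and hence for all bounded measurable $g$ by approximation in $L^2(\P_X)$.
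\item If $\varphi(0)=0$, then $\varphi(M_B)\approx\diag(\1_B)\varphi(M)$.
\end{enumerate}

Call a symbol elementary if it has the form $\varphi=\sum_j\1_{S_j}(x)\varphi_j(\lambda)$, with $(S_j)$ a finite Borel partition and $\varphi_j\in C[0,\infty]$. For such a symbol, put
\[
 \Op(\varphi)=\sum_j\diag(\1_{S_j})\,\varphi_j(M)\diag(\1_{S_j}).
\]
Facts (a)--(c) give the proposition for elementary symbols. In particular, $N^{-1}\E\norm{\Op(\varphi)}_\HS^2\to\E\overline{\varphi^2}(X)$. A general symbol $\varphi$ is the limit, in this $L^2$ norm, of elementary symbols $\varphi^{(j)}$ bounded by $\sup|\varphi|$. Define $\Op(\varphi)=\Op(\varphi^{(j_N)})$, with $j_N\to\infty$ slowly enough that
\[
 \lim_{j\to\infty}\limsup_{N\to\infty}N^{-1}\E\norm{\Op(\varphi)-\Op(\varphi^{(j)})}_\HS^2=0 .
\]
All the stated properties pass to this limit, because the operator norms are uniformly bounded.
\end{proof}

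\end{document}
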